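\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Heterogeneous Storage Allocation\\ Is Strongly NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded file is to be spread, under a storage budget, over nodes that fail independently with different probabilities. The best known general approximation scheme for reliable nodes comes within an additive $\epsilon$ of the optimal recovery probability in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\epsilon)}$. We prove that the problem is strongly NP-hard, with an inverse polynomial gap. Hence it has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even if the budget may be exceeded by $\epsilon$. Under the Exponential Time Hypothesis, a running time exponential in some fixed power of $1/\epsilon$ is necessary. The hard instances have highly reliable nodes and a budget close to the file size.
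\end{abstract}

\section{Introduction}
We consider the heterogeneous storage model of Ntranos, Caire and Dimakis \cite{NCD}. A file of size one is encoded with an MDS code, and node $i\in\{1,\dots,n\}$ receives an amount $x_i\ge0$ of coded data. The node survives with probability $p_i$, independently of the others. If $Y_i$ indicates its survival, then the file is lost with probability
\[
P_e(\mathbf x)=\mathbb P\Big[\sum_{i=1}^n x_iY_i<1\Big].
\]
The designer may store a total of $T$ and wants $P_e$ to be small.

For a given allocation, sampling estimates $P_e$ to within $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. We ask whether an allocation within $\epsilon$ of the best one can be \emph{found} in such time. The dependence on $\epsilon$ matters, because storage systems are designed for very small loss probabilities. We show that this search problem is NP-hard at inverse polynomial accuracy.

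\section{Optimization Problem}
Let $P^*(\mathbf p,T)$ be the optimal value of
\[
Q1:\quad \text{minimize } P_e(\mathbf x)\quad\text{subject to } \sum_i x_i\le T,\ \ \mathbf x\ge0 .
\]
The problem appears in the work of Jain et al.\ on delay tolerant networks \cite{Jain}. Leong, Dimakis and Ho \cite{LDH} studied equal $p_i$ and showed that evaluating $P_e$ exactly is \#P-hard. In \cite{NCD}, $Q1$ is restated as the question whether the region $\mathcal E_n(\mathbf p,T,\tau)$ of feasible allocations with $P_e\le\tau$ is empty, and convex approximations are derived from the Hoeffding and Chernoff bounds.

The closest work is by Daskalakis, De, Diakonikolas, Moitra and Servedio \cite{DDDMS}. For $\min_ip_i\ge\epsilon^{\Omega(1)}$, their randomized algorithm achieves additive error $\epsilon$ in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\epsilon)}$. They conjecture that the exact problem is \#P-hard. For the related stochastic knapsack problem with Bernoulli sizes, De \cite{De} obtained a quasi-polynomial dependence on $1/\epsilon$. Hardness of exact computation would not exclude such an algorithm for $Q1$, or even a fully polynomial one. The following theorem excludes both under standard assumptions. We write $\alpha(G)$ for the independence number of a graph $G$.

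\begin{theorem}\label{main}
Given a graph $G$ with $N\ge2$ vertices and maximum degree at most three, and an integer $1\le k\le N$, one can compute in polynomial time an instance $(\mathbf p,T)$ and rationals $\tau$ and $\epsilon>0$ such that:
\begin{enumerate}
\item $n$ and the numerators and denominators of $p_i,T,\tau,\epsilon$ are bounded by $N^{O(1)}$;
\item $\sum_i(1-p_i)\le1/N$ and $1<T\le1+1/N$;
\item if $\alpha(G)\ge k$, then $P^*(\mathbf p,T)\le\tau$;
\item if $\alpha(G)<k$, then $P^*(\mathbf p,T+\epsilon)\ge\tau+4\epsilon$.
\end{enumerate}
\end{theorem}

Call $\mathbf x\ge0$ an \emph{$\epsilon$-solution} if $\sum_ix_i\le T+\epsilon$ and $P_e(\mathbf x)\le P^*(\mathbf p,T)+\epsilon$. A feasible allocation with relative error $\epsilon$, in either the loss or the recovery probability, is an $\epsilon$-solution.

\begin{corollary}\label{cor}
The following hold even for instances with all $p_i\ge1/2$ and $T\le2$.
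\begin{enumerate}
\item Deciding whether $\mathcal E_n(\mathbf p,T,\tau)\neq\emptyset$ is strongly NP-hard.
\item Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds an $\epsilon$-solution in time polynomial in the input size and $1/\epsilon$.
\item There is a constant $c>0$ such that, under the Exponential Time Hypothesis (ETH) \cite{IP}, no deterministic algorithm finds one in time $2^{O(\epsilon^{-c})}$ times a polynomial in the input size. Under randomized ETH, no randomized algorithm does.
\end{enumerate}
\end{corollary}

\begin{proof}
Deciding whether $\alpha(G)\ge k$ is NP-complete for maximum degree three \cite{GJS}, which gives the first claim. In our instances more than $r$ nodes fail with probability at most $N^{-r}$, and this is at most $\epsilon$ for some constant $r$. Enumerating the sets of at most $r$ nodes therefore gives a number in $[P_e(\mathbf x)-\epsilon,P_e(\mathbf x)]$ in polynomial time. For an $\epsilon$-solution, this number is at most $\tau+\epsilon$ if $\alpha(G)\ge k$, and at least $\tau+3\epsilon$ otherwise. This gives the second claim. Finally, a 3-SAT formula with $s$ variables reduces to an instance with $1/\epsilon\le s^{A}$ for a constant $A$. Any $c<1/A$ would decide it in time $2^{o(s)}$, contrary to ETH.
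\end{proof}

Thus, for $p_i\ge1/2$ and under randomized ETH, the running time in \cite{DDDMS} is optimal up to the power of $1/\epsilon$ in the exponent. Our constant $c$ is very small. We make no claim for a fixed budget $T$, or for $p_i$ bounded away from one.

The main obstacle in the proof is the limited range of the probabilities. The closed-form allocation of \cite{NCD} makes $x_i$ proportional to the log-odds of node $i$. This suggests forcing a node to store $c$ units by giving it failure probability $g^{c}$ for a small $g$. With inverse polynomial probabilities, however, this device produces only $O(\log N)$ different amounts, and our encoding of a graph needs polynomially many.

We therefore work with an intermediate problem whose variables are grouped into layers (Section~\ref{layers}). In it, $O(\log N)$ layers can force polynomially many values (Section~\ref{grid}). We use this construction twice: to encode $G$, and then, at a much smaller scale, to merge the layers into a bounded number (Section~\ref{graphs}). A bounded number of layers can be realized by storage nodes (Section~\ref{nodes}). Lagrangian relaxation and the use of Sidon-type sets as labels are standard tools.

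Throughout, $N$ is large, as can be arranged by adding isolated vertices and increasing $k$. A positive quantity is \emph{moderate} if it lies between $N^{-O(1)}$ and $N^{O(1)}$. All parameters that we construct are rationals computable in polynomial time.

\section{Layered Systems}\label{layers}

\begin{definition}
A \emph{system} has variables $y_i\in(-\infty,1]$, partitioned into \emph{layers}. Variable $i$ has a \emph{mass} $\rho_i>0$ and a \emph{reward} $m_i>0$. Certain sets $e$ of two, three or four layers are \emph{tests}, with weights $w_e>0$. A \emph{tuple} of $e$ consists of one variable from each layer of $e$. Its weight is $w_e$ times the product of their masses, and it is \emph{violated} if their sum is positive. The \emph{energy} is
\[
E(y)=V(y)-R(y),
\]
where $V(y)$ is the total weight of violated tuples and $R(y)=\sum_im_iy_i$.
\end{definition}

Eventually $V$ will represent the loss probability, and $R$ the Lagrangian term of the budget. We call $y^0$, with entries in $[-1,1]$, a \emph{ground state of stiffness $\sigma$} if
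\[
E(y)\ge E(y^0)+\sigma\max_i\,(y_i^0-y_i)_+\qquad\text{for all }y .
\]
Multiplying all rewards and test weights by a common factor multiplies $E$ and $\sigma$ by that factor.

\subsection{Extending a System}
Our first lemma shows that lightly rewarded additions may treat a ground state as fixed.

\begin{lemma}\label{extend}
Let $y^0$ be a ground state of stiffness $\sigma$. Add new layers whose rewards sum to at most $\sigma/4$, and new tests, each with at least one new layer and at most two old layers. Let $E'(z)$ be the added energy when the old variables equal $y^0$ and the new ones equal $z$. Then the infimum of the total energy is $E(y^0)+\inf E'$. If $E'$ has a ground state $z^0$ of stiffness $\sigma'$, then $(y^0,z^0)$ is a ground state of stiffness $\min(\sigma/2,\sigma')$.
\end{lemma}

\begin{proof}
Given $(y,z)$, let $d=\max_i(y^0_i-y_i)_+$. Every new tuple violated at $(y^0,z-2d\mathbf 1)$ is violated at $(y,z)$. Lowering $z$ by $2d$ loses a reward of at most $\sigma d/2$. So the total energy at $(y,z)$ is at least
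\[
E(y^0)+\sigma d/2+E'(z-2d\mathbf 1).
\]
Both claims follow.
\end{proof}

\subsection{Convex Staircases}
Given \emph{steps} $z_0<\dots<z_r<z_{r+1}=1$ and \emph{slopes} $0=s_{-1}\le s_0\le\dots\le s_r$, define the \emph{convex staircase}
\[
\phi(z)=\sum_{t=0}^r s_t(z_{t+1}-z_t)\,\mathbf 1\{z>z_t\}.
\]
A new variable of mass $\rho$ and reward $m$ \emph{sees} $\phi$ through some tests if its violated tuples in those tests have total weight $\rho\phi(z)$, with the old variables in their ground state. Its \emph{cost} is then $\psi(z)=\rho\phi(z)-mz$.

\begin{lemma}\label{stair}
For $0\le t\le r$ and $z\le z_t$,
\[
\psi(z)-\psi(z_t)\ge(m-\rho s_{t-1})(z_t-z).
\]
If $m\le\rho s_t$, then for $z_t<z\le1$,
\[
\psi(z)-\psi(z_t)\ge(\rho s_t-m)(z_{t+1}-z_t).
\]
\end{lemma}

\begin{proof}
Interpolate $\phi$ linearly between the points $z_u$, and extend by zero to the left. The result is convex, has slopes $s_u$, lies below $\phi$, and agrees with $\phi$ at each $z_u$. This proves the first bound, and the second at the points $z_u$ with $u>t$. Those points suffice, since $\psi$ decreases on each interval $(z_{u-1},z_u]$.
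\end{proof}

In particular, the choice $m=\rho s_t$ makes $z_t$ a ground state of $\psi$ with stiffness $\rho(s_t-s_{t-1})$. We call this \emph{pinning} the variable at $z_t$.

\section{Forcing a Fine Grid}\label{grid}

\subsection{Rulers}
Fix integers $b\ge2$ and $J\ge1$. Consider the equations $u_0=1$ and $u_0+\bar u_0=0$, together with the following for $1\le j\le J$:
\begin{equation}\label{eqs}
\begin{gathered}
u_j+\bar u_j=0,\qquad u_j+\bar a_{j,1}=0,\qquad a_{j,b}+\bar u_{j-1}=0,\\
a_{j,t}+\bar a_{j,t}=0\quad(0\le t\le b),\\
a_{j,t}+u_j+\bar a_{j,t+1}=0\quad(0\le t<b).
\end{gathered}
\end{equation}
They have the solution $y^0$ given by $u_j=-\bar u_j=b^{-j}$ and $a_{j,t}=-\bar a_{j,t}=tb^{-j}$. Let the reward of a variable be the number of equations containing it. We turn these data into a system in two ways.

In the \emph{split ruler}, every variable is its own layer, and its mass equals its reward. Every homogeneous equation is a test of weight $6$.

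In the \emph{packed ruler}, the layers are $\{u_j\}$, $\{\bar u_j\}$, $\{a_{j,t}\}_t$ and $\{\bar a_{j,t}\}_t$, so there are $4J+2$ of them. Put
\[
\Gamma=216J(b+1)^2b^{J+1}.
\]
The masses of $u_j,\bar u_j,a_{j,t},\bar a_{j,t}$ are $1,1,\Gamma^{-t},\Gamma^t$. For each $j$, the five families in (\ref{eqs}) give five tests, of weights $6$, $6/\Gamma$, $6\Gamma^b$, $6$, $6/\Gamma$ in the order displayed. The test on $u_0,\bar u_0$ has weight $6$.

\begin{lemma}\label{ruler}
In both rulers, $y^0$ is a ground state of stiffness $1/(4b)$.
\end{lemma}

\begin{proof}
Let $r$ be the sum of the absolute residuals of all equations at $y$. Telescoping gives $|a_{j,t}-tu_j|\le r$ and $|bu_j-u_{j-1}|\le r$. By induction $|u_j-b^{-j}|\le r$, and hence
\[
d:=\|y-y^0\|_\infty\le(b+2)r\le2br .
\]
Each homogeneous equation corresponds to a tuple of weight at least $6$. Its sum $s$ is at most $3$, so $6\cdot\mathbf 1\{s>0\}-s\ge|s|$. Also, $R(y)$ is $u_0$ plus the total of these sums. Therefore
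\[
E(y)\ge-1+r+f(y),
\]
where $f(y)$ is the weight of the violated tuples that do not correspond to equations. Equality holds at $y^0$.

In the split ruler $f=0$, and we are done. In the packed ruler, at most $3J(b+1)^2$ tuples are violated at $y^0$. Each has weight at most $6/\Gamma$ and sum at least $b^{-J}$. If $d<b^{-J}/3$, they are all still violated at $y$. Otherwise $r\ge b^{-J-1}/6\ge2f(y^0)$. In both cases $E(y)-E(y^0)\ge r/2\ge d/(4b)$.
\end{proof}

\subsection{Repeated Squaring}
A ruler supplies single digits in base $b$. Adding one digit at a time would lose too much stiffness. Instead we combine two grids of equal size at each stage, so that the losses multiply to a polynomial.

Fix an integer $H\ge1$ with $2^H<J$, and $0<\beta\le1$. Put
\[
M=b^{2^H},\qquad \delta=b^{-J},\qquad \theta=1+\frac{\beta}{4M}.
\]
The \emph{positive grid} is $\{0,\delta,\dots,(M-1)\delta\}$, and the \emph{negative grid} is its reflection. Write either as $z_0<\dots<z_{M-1}$. A \emph{port} for this grid is a way to attach any new layer by two tests, each with at most two old layers, so that its variables see the following convex staircase: a step of slope $\theta^t$ at each $z_t$, and one last step at $z_{M-1}+\delta$.

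\begin{lemma}\label{tree}
Either ruler can be extended, by $O(2^H)$ layers of at most $M$ variables and $O(b2^H)$ tests, to a system with ports for both grids and a ground state of stiffness $\sigma$. Here
\begin{equation}\label{sigma}
1/\sigma\le 4bM^2\,(2^{H+4}/\beta)^{2H}
\end{equation}
for the split ruler, with an extra factor $\Gamma^{2b+2}$ for the packed ruler. If this bound and $1/\delta$ are moderate, so are all masses, rewards and weights. For the split ruler, moreover:
\begin{enumerate}
\item $\sigma$ does not depend on $J$;
\item $1\le m_i/\rho_i\le1+\beta$ for all $i$, and the added masses sum to at most $1$;
\item all tests, including those of the ports, have at most three layers and weight at most $\max(6,2M\delta/\sigma^2)$;
\item the layers can be given eight colors so that no two of them with the same color occur in one such test.
\end{enumerate}
\end{lemma}

\begin{proof}
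Put $M_h=b^{2^h}$ and $\theta_h=1+\beta/(4M_h)$. For each sign, take a complete binary tree of height $H$. A vertex of height $h$ carries a grid $\pm\{0,\delta',\dots,(M_h-1)\delta'\}$. The root has the given sign and spacing $\delta$. The two children of a vertex have the sign opposite to it, and spacings $\delta'$ and $M_{h-1}\delta'$. Each point of the parent's grid is then uniquely of the form $-v-v'$, with one point from each child's grid. Always $M_h\delta'\le M\delta\le1/b$.

Each vertex other than a root becomes a layer, with one variable to be pinned at each grid point. The roots stand for layers attached later.

Consider a vertex of height $h\ge1$ with grid $z_0<\dots<z_{M_h-1}$ and spacing $\delta'$. Give a child's variable at $v$ the mass
\[
\lambda_{h-1}\theta_h^{-v/\delta'}\in[\lambda_{h-1}/2,\,2\lambda_{h-1}],
\]
where $\lambda_{h-1}$ is chosen below. Join the vertex and its children by a test of weight $\delta'\lambda_{h-1}^{-2}\theta_h^{-z_0/\delta'}$. This creates a jump of $\delta'\theta_h^t$ at $z_t$. The next point $z_{M_h-1}+\delta'$ is $M_h\delta'$ or $\delta'$, so it equals $b^{-j}$ for some $1\le j\le J$. A test of weight $2$ with $\bar u_j$ creates a last step there, of slope at least $2$. Since $1\le\theta_h^t\le1+\beta$, the staircase is convex. At the roots, these two tests are the ports.

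Now consider a leaf of spacing $\delta'=b^{-j}$, where necessarily $j\ge2$. In the split ruler we create the same staircase, using for each $z_t$ a separate test with a variable $a_{j,\cdot}$ or $\bar a_{j,\cdot}$ of value $-z_t$. These tests have weight at most $2$. In the packed ruler we use a single test of weight $1$, with $\{\bar a_{j,t}\}_t$ for a positive leaf and with $\{a_{j,t}\}_t$ for a negative one. Its steps include the leaf's grid. Its slopes lie in $[\Gamma^{-b},\Gamma^{b+1}]$ and at least double at each step, because $\Gamma\ge2b^J$.

Add the layers in order of height $h=0,\dots,H-1$, pinning their variables. Let $A_h=2^{H+3}M_h/\beta$, multiplied by $\Gamma^{b+1}$ when $h=0$ and the ruler is packed. The rewards at height $h$ sum to at most $A_h\lambda_h$. By Lemma~\ref{stair}, the added energy has stiffness at least $\lambda_h/A_h$. Starting from $\sigma_{-1}=1/(4b)$, choose
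\[
\lambda_h=\sigma_{h-1}/(4A_h),\qquad \sigma_h=\lambda_h/A_h .
\]
Lemma~\ref{extend} gives stiffness $\sigma_h$ after height $h$. Take $\sigma=\sigma_{H-1}$. The stated bound follows from $\prod_{h<H}M_h\le M$.

Claims 1--3 follow from the formulas and from $\lambda_h\ge\sigma$. For claim 4, use four colors for the kinds $u,\bar u,a,\bar a$. Four more record the parity of a tree layer's height and whether it is a first or second child.
\end{proof}

\section{From Graphs to Boundedly Many Layers}\label{graphs}

\begin{definition}
A system \emph{encodes} $(G,k)$ if its number of variables, masses, rewards and weights are moderate, and it comes with numbers $E^*,R^*$ of absolute value at most $N^{O(1)}$ and a moderate \emph{gap} $\gamma$ such that:
\begin{itemize}
\item if $\alpha(G)\ge k$, some $y$ with entries in $[-1,1]$ has $E(y)\le E^*$ and $R(y)=R^*$;
\item if $\alpha(G)<k$, every $y$ has $E(y)\ge E^*+\gamma$.
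\end{itemize}
\end{definition}

For any $K$ we will need \emph{labels}: positive integers $\nu_1<\dots<\nu_K=O(K^5)$ whose subsets of size at most three have distinct sums. The usual greedy rule finds them. A new label only has to avoid the $O(K^5)$ differences between a sum of at most three earlier labels and a sum of at most two.

From now on,
\[
\ell=\lceil\log_2N\rceil,\qquad K=\ell^2,\qquad \beta=1/(3K).
\]

\subsection{Encoding the Graph}

\begin{lemma}\label{encode}
One can construct a system encoding $(G,k)$ with at most $K$ layers, at most $K$ tests and total mass at most $K$. All its ratios $m_i/\rho_i$ lie in $[1,1+\beta]$. Each test has weight at most $6$ and at most three layers. The layers can be given $13$ colors so that no test repeats a color.
\end{lemma}

\begin{proof}
Give the vertices of $G$ labels $\nu_1<\dots<\nu_N$. Apply Lemma~\ref{tree} to the split ruler with $b=2$ and the least $H$ for which $M\ge6\nu_N+2$. Then $M$ is moderate and $2^H=O(\ell)$. The last factor in (\ref{sigma}) is $2^{O(\log^2\ell)}$, so $\sigma$ is moderate. Set $m=\sigma/(12N)$. As $\sigma$ does not depend on $J$, we may now take the least $J$ with $M\delta\le m^2$. It satisfies $2^H<J=O(\ell)$. Put
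\[
\kappa=\frac{\beta}{256MN^3},\qquad \gamma=\kappa m\delta .
\]

Greedily partition the vertices into at most four independent sets, and attach one layer for each set to the positive port. The variable of vertex $v$ has two \emph{allowed points}, $z_t=3\nu_v\delta$ and $z_{t+1}=z_t+\delta$. Its mass is $(1-\kappa)m\theta^{-t}$.

Attach one layer to the negative port, with a variable for every edge $uv$. Its only allowed point is $z_t=-(3\nu_u+3\nu_v+1)\delta$, where $t$ is the index in the negative grid. Its mass is $m\theta^{-t}$.

All these variables have reward $m$. Their masses lie in $[m/(1+\beta),m]$. For each pair of vertex layers, add a test of weight $8\gamma/m^3$ on that pair and the edge layer. These tests have at most $N^3$ tuples, which we call \emph{graph tuples}. Each has weight in $[\gamma,8\gamma]$.

There are at most $3N$ new variables, so by Lemma~\ref{extend} we may fix the old ones at their ground state. We now move the new variables to allowed points without increasing the energy.

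First, lower any variable that lies above its highest allowed point to that point. This does not increase its cost, by Lemma~\ref{stair}, and it violates no further graph tuple. Second, if a variable lies at least $\delta/4$ below the nearest allowed point at or above it, raise it to that point. Its cost falls by at least
\[
m(1-1/\theta)\,\frac\delta4\ \ge\ \frac{\beta m\delta}{32M}\ =\ 8\gamma N^3,
\]
which pays for all graph tuples. Third, raise all variables by their remaining distances, each less than $\delta/4$. No cost increases. A graph tuple violated afterwards has sum at least $\delta$, so it was violated before.

Let $U$ be the set of vertices now at their higher point. For each of them the cost is exactly $\gamma$ less than at the lower point. The graph tuple formed by vertices $u',v'$ and edge $uv$ has sum $\delta$ times
\[
3(\nu_{u'}+\nu_{v'}-\nu_u-\nu_v)+|U\cap\{u',v'\}|-1 .
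\]
If $\{u',v'\}\ne\{u,v\}$, the sign does not depend on $U$. Otherwise the tuple is violated exactly when $u,v\in U$.

Let $E_0$ and $R_0$ be the values of $E$ and $R$ for $U=\emptyset$. The energy is $E_0-\gamma|U|$ plus a penalty of at least $\gamma$ for each edge inside $U$. Its minimum is therefore $E_0-\gamma\alpha(G)$. Take $E^*=E_0-\gamma k$ and $R^*=R_0+km\delta$.

The numbers of layers and tests, and the total mass, are $O(\ell)\le K$. The remaining claims follow from Lemma~\ref{tree} and $M\delta\le m^2$, using five more colors for the last layers.
\end{proof}

\subsection{Merging the Layers}
We now place all layers of one color in a single layer, giving each its own interval of values. This needs a grid of only $\mathrm{poly}(K)$ points, which the packed ruler provides with a bounded number of layers.

\begin{lemma}\label{merge}
One can construct a system encoding $(G,k)$ whose number of layers is bounded by an absolute constant.
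\end{lemma}

\begin{proof}
Let $\mathcal S$ be the system of Lemma~\ref{encode}, with energy $E_{\mathcal S}$ and layers indexed by $t\le K$. Start a new system by applying Lemma~\ref{tree} to the packed ruler with
\[
b=\lceil\sqrt\ell\,\rceil,\qquad H=6,\qquad J=65 .
\]
It has boundedly many layers. Its parameters are moderate, because $\Gamma^b=2^{O(\sqrt\ell\log\ell)}$. In this proof $\delta=b^{-65}$ and $M=b^{64}\ge K^{16}$.

Take labels $\nu_1<\dots<\nu_K$, and put
\[
\Delta=K^6\delta,\quad \pi_t=\nu_t\Delta,\quad z_t=\pi_t+\delta,\quad s_t=(1+\beta)^{3t},
\]
with $z_{K+1}=1$. Note that $s_t<3$. Attach two layers $W$ and $A$ to the negative port.
\begin{itemize}
\item For each $t\le K$, layer $W$ has a variable pinned at $-z_t$, of mass $\lambda s_t(z_{t+1}-z_t)$.
\item For each test $e$ of $\mathcal S$, layer $A$ has a variable pinned at $-\sum_{t\in e}\pi_t$, of mass $\lambda\delta w_e\prod_{t\in e}(1+\beta)^{3t-2}$.
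\end{itemize}
These points lie in the grid, since $3z_K=O(K^{11})\delta$. For a sufficiently small moderate $\lambda$, Lemmas~\ref{extend} and~\ref{stair} give a ground state of moderate stiffness. Scale the rewards and test weights to make the stiffness at least $8K$.

Now add $13$ layers, one for each color. A variable $i$ in layer $t$ of $\mathcal S$ joins the layer of its color. It keeps its reward $m_i$ and gets the mass $\rho_i'=\rho_i(1+\beta)^{2-3t}$. Add a test on each color together with $W$, and a test on each set of two or three colors together with $A$. All these tests have weight $1/\lambda$. The new rewards sum to at most $2K$, so Lemma~\ref{extend} lets us fix the other variables at their ground state.

Through $W$, variable $i$ sees the staircase with steps $z_1,\dots,z_K$ and slopes $s_1,\dots,s_K$. We have
\[
(1+\beta)^{3t-2}\le m_i/\rho_i'\le(1+\beta)^{3t-1}.
\]
By Lemma~\ref{stair}, its cost outside the window $(z_t-\Delta/4,z_t]$ exceeds its cost at $z_t$ by at least
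\[
\beta m_i\Delta/8=K^5m_i\delta/24 .
\]
The tuples containing both $i$ and a variable of $A$ have total weight at most
\[
m_i(K+K^2)\cdot K\cdot6\cdot27\,\delta ,
\]
which is smaller. So we may move the variables into their windows, one at a time, without increasing the energy.

Write the value of variable $i$ in its window as $\pi_t+\delta y_i$. Then $y_i\le1$, and the staircase is constant on the window. Consider a tuple formed by the variable of $A$ for a test $e$ and by variables from a set $e'$ of layers of $\mathcal S$. If $e'\ne e$, its sum is less than $\Delta$ away from a fixed nonzero multiple of $\Delta$, so its sign does not depend on $y$. If $e'=e$, its sum is $\delta\sum y_i$ and its weight is $\delta w_e\prod\rho_i$. Every tuple of $\mathcal S$ arises exactly once in this way, since no test repeats a color.

On the windows, the energy is thus a computable constant plus $\delta E_{\mathcal S}(y)$. Likewise $R$ is a computable constant plus $\delta R_{\mathcal S}(y)$. Every $y$ with entries in $[-1,1]$ lies in the windows. Hence the new system encodes $(G,k)$, with gap $\delta\gamma$.
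\end{proof}

\section{From Layers to Storage Nodes}\label{nodes}
Suppose that $T=B/(B-C)$ with $B>C>0$. Extra storage never hurts, so we may assume that an allocation uses the whole budget. Putting $X_i=(B-C)x_i$ turns $Q1$ into the problem of choosing $X\ge0$ with $\sum_iX_i=B$ to minimize
\begin{equation}\label{lost}
P_e=\mathbb P\Big[\sum_{i\text{ fails}}X_i>C\Big].
\end{equation}

\subsection{The Choice of Nominal Sizes}
Each node will have a \emph{type}, and each type a nominal size $c(\cdot)$. There is one type for every layer, and there are some auxiliary \emph{frame types}. The size of a multiset of types is the sum of the sizes of its items. Let $\mathcal F$ consist of all tests and all one-element sets of layers. Put $\chi_e=|e|$ for a test and $\chi_e=0$ for a one-element set.

\begin{lemma}\label{sizes}
For any fixed set of layers and tests, there are an integer $D>400$, finitely many frame types, and integer sizes at least $D$ for all types, such that the following hold with $C=100D$.
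\begin{enumerate}
\item There is a family of multisets of frame types, called \emph{ties}, each of size $C$. These linear equations determine the sizes of all frame types uniquely over the reals.
\item For each $e\in\mathcal F$ there is a multiset $F_e$ of frame types such that $F_e\cup e$ has size $C+\chi_e$. It contains exactly one copy of a type, its \emph{anchor}, that occurs in no other $F_{e'}$.
\item The only multisets with size in $(C,C+400]$ are the $F_e\cup e$ for tests $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=2^L-1$ with $L$ large and even, so that $(-2)^L\equiv1\pmod D$. Write $\langle\cdot\rangle$ for the least nonnegative residue. Choose independent uniform residues $\zeta_t$ for the layers and $\eta_e$ for $e\in\mathcal F$, and put
\[
\eta_e'=\chi_e-\eta_e-\sum_{t\in e}\zeta_t .
\]
Layer $t$ has size $7D+\langle\zeta_t\rangle$. The frame types are a \emph{unit} of size $D$, and \emph{large} types $(e,j)$ and $(e,j)'$ for $e\in\mathcal F$ and $j\in\mathbb Z_L$, of sizes
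\[
26D+\langle(-2)^j\eta_e\rangle\quad\text{and}\quad26D+\langle(-2)^j\eta'_e\rangle .
\]

One tie consists of $100$ units. Two copies of $(e,j)$ and one of $(e,j+1)$ have a size divisible by $D$ and below $81D$, so adding units makes a tie. Do the same for the primed types. The difference $d$ of two solutions of these equations vanishes on the unit and satisfies $d_{j+1}=-2d_j$ around each cycle. Hence it is zero, which proves claim 1.

The types $(e,0)$ and $(e,0)'$ and the layers of $e$ have total size below $86D$ and congruent to $\chi_e$. Adding units to the first two gives $F_e$, with anchor $(e,0)$. This proves claim 2.

A multiset of size at most $C+400$ has at most three large items and at most $14$ layer items. Ignoring units, there are $O(L^3)$ possibilities. For each, the size modulo $D$ is an affine form in the $\zeta_t$ and $\eta_e$, whose coefficients are sums of at most $17$ terms $\pm2^j$.

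Suppose some coefficient is nonzero modulo $D$. Multiplying it by a power of $2$ rotates the exponents modulo $L$, and we can bring them all into $[0,16L/17]$. So its greatest common divisor with $D$ is at most $17\cdot2^{16L/17}$. The form then takes any given value with probability $O(2^{-L/17})$. By the union bound we can fix $L$ and the residues so that no such form takes a value in $\{1,\dots,400\}$.

It remains to consider forms whose coefficients all vanish modulo $D$ but whose constant term does not. Some large item must be present. The coefficient of $\eta_e$ cannot vanish with a single item, so there are two or three large items, all with the same $e$. After multiplication by a power of $-2$, their exponents lie in $[0,2L/3]$, and the vanishing of this coefficient becomes an identity of integers.

If the large items are all primed or all unprimed, the constant term vanishes too. Three items of mixed kind would give $(-2)^i+(-2)^j=(-2)^h$, which has no solution. So the items are $(e,j)$ and $(e,j)'$. The constant term is $(-2)^j\chi_e$, and hence $e$ is a test.

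The coefficients of the $\zeta_t$ now show that layers outside $e$ are absent, and that each layer of $e$ occurs $\langle(-2)^j\rangle\le14$ times. This forces $j=0$ or $j=2$. For $j=2$ the size is at least $52D+8\cdot7D>C+400$. So $j=0$, and the multiset is $F_e\cup e$.
\end{proof}

We apply this lemma to the system of Lemma~\ref{merge}. Only finitely many patterns of layers and tests can occur. The types, sizes and ties can therefore be stored in a finite table, and $C$ is bounded by an absolute constant.

\subsection{Making the Rewards Equal}
Write $d_i=1-y_i\ge0$ and regard $V$ as a function of $d$. A tuple of $e$ is violated exactly when its $d_i$ sum to less than $|e|$. Let $n'$ be the number of variables, and scale the system so that $\gamma\ge2n'+5$. Put
\[
V^*=E^*+R^*,\qquad S=\Big\lceil\sum_im_i-R^*\Big\rceil+2n' .
\]
Round each reward up to an integer. This never decreases $\sum_im_id_i$, and it adds at most $2n'$ when all $d_i\le2$.

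Next replace variable $i$ by $m_i$ copies, each of mass $\rho_i/m_i$ and reward $1$. The infimum of $V(d)+\sum_im_id_i$ does not change. Indeed, with the other layers fixed, this function separates over the variables of one layer, and copies contribute identical functions. We can thus give all copies the value of the best one, layer by layer.

We obtain a system with a moderate number $n_0$ of variables, whose masses we again call $\rho_i$. If $\alpha(G)\ge k$, then
\begin{equation}\label{yes}
\sum_id_i\le S\ \text{ and }\ V(d)\le V^*\ \text{ for some }d\in[0,2]^{n_0}.
\end{equation}
If $\alpha(G)<k$, then
\begin{equation}\label{no}
V(d)+\sum_id_i\ge V^*+S+4\quad\text{for all }d\ge0 .
\end{equation}

\subsection{The Storage Instance}
By claim 1 of Lemma~\ref{sizes}, there is an integer constant $c_0\ge1$ with the following property, for every $\xi>0$. A real vector that satisfies every tie equation to within $201\xi$ differs from the frame sizes by at most $(c_0-2)\xi$ in each coordinate. Put
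\[
\xi=\frac1{100c_0n_0},\qquad \Lambda=|S|+1+Cn_0,
\]
\[
\mu=\big\lceil10^5(|V^*|+2)\Lambda/\xi\big\rceil+N .
\]

Create one \emph{data node} for each variable, with the type of its layer. For each tie, create $\mu$ disjoint \emph{blocks} of \emph{frame nodes}, each block having the types of that tie. Write $c(i)$ for the size of the type of node $i$, and set
\[
B=\sum_ic(i)-S,\qquad T=\frac B{B-C}.
\]
Then $B\ge(N+2)C$, so $1<T\le1+1/N$.

Let $n_e$ be the number of sets of frame nodes whose multiset of types is $F_e$. Node $i$ fails with probability
\[
q_i=\begin{cases}
\rho_i\,g^{c(i)}&\text{for a data node},\\
(w_e/n_e)\,g^{c(i)+1-|e|}&\text{for the anchor type of a test }e,\\
g^{c(i)}&\text{otherwise}.
\end{cases}
\]
Here $1/g$ is a sufficiently large fixed power of $N$, chosen after all the other quantities. Those quantities, including $n$ and the $n_e$, are moderate with exponents that do not depend on $g$. For every tuple $I$ of a test $e$,
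\begin{equation}\label{key}
\sum_{F\text{ of type }F_e}\ \prod_{i\in F\cup I}q_i=g^{C+1}\,w_e\prod_{i\in I}\rho_i .
\end{equation}

\begin{lemma}\label{complete}
If $\alpha(G)\ge k$, some $X\ge0$ with total $B$ has $P_e\le g^{C+1}(V^*+1/4)$.
\end{lemma}

\begin{proof}
Take $d$ from (\ref{yes}). Put $X_i=c(i)-d_i$ on data nodes and $X_i=c(i)$ on frame nodes. The total is at least $B$. Reducing it to $B$ can only decrease (\ref{lost}), so it suffices to bound (\ref{lost}) for this $X$.

Apply the union bound to the minimal sets whose $X$-total exceeds $C$. Since $X_i\ge D$, each has at most $101$ nodes, and its nominal size exceeds $C$. If that size is at most $C+400$, then by Lemma~\ref{sizes} the set is $F\cup I$ as in (\ref{key}). Its $X$-total is $C+|e|-\sum_{i\in I}d_i$, so $I$ is violated. Such sets contribute at most $g^{C+1}V(d)$.

Each anchor node lowers the exponent of $g$ by at most $3$. So all other sets together contribute at most $N^{O(1)}g^{C+401-303}\le g^{C+1}/4$.
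\end{proof}

\begin{lemma}\label{sound}
If $\alpha(G)<k$, every $X\ge0$ with total $B-1$ has $P_e>g^{C+1}(V^*+1)$.
\end{lemma}

\begin{proof}
Suppose not. All nodes in a given set of nominal size $C$ fail together with probability at least $N^{-O(1)}g^C$, which exceeds $P_e$. Therefore
\begin{equation}\label{hard}
\text{sets of nominal size $C$ have $X$-total at most $C$.}
\end{equation}

Define the \emph{deficit} of a block as $C$ minus its $X$-total. It is nonnegative by (\ref{hard}). A data node of layer $t$ can be completed to nominal size $C$ by a set of type $F_{\{t\}}$, so it has $X_i\le C$. Since $\sum_i(c(i)-X_i)=S+1$, the deficits sum to at most $\Lambda$, and
\begin{equation}\label{datasum}
\sum_{i\text{ data}}(c(i)-X_i)\le S+1 .
\end{equation}

Call a block and its nodes \emph{good} if its deficit is at most $\xi$. At most $\Lambda/\xi$ blocks are not good. Let $i$ and $i'$ have the same type and lie in different good blocks. Substituting $i$ for $i'$ in the block of $i'$ and using (\ref{hard}) gives $X_i\le X_{i'}+\xi$. Every frame type occurs in at least two good blocks, so all good nodes of a type agree to within $2\xi$. One good representative of each type thus gives a vector satisfying the tie equations to within $201\xi$. Hence
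\begin{equation}\label{close}
|X_i-c(i)|\le c_0\xi\qquad\text{for every good node }i .
\end{equation}
Blocks and sets of type $F_e$ have at most $100$ nodes, and each frame type has at least $\mu$ nodes. So for every $e\in\mathcal F$, the fraction of sets of type $F_e$ that are not entirely good is at most
\[
\frac{10^4\Lambda}{\xi\mu}\le\omega:=\frac1{10(|V^*|+2)} .
\]

For a data node put $d_i=c(i)-X_i+100c_0\xi$. Apply (\ref{hard}) and (\ref{close}) to this node together with a good set of type $F_{\{t\}}$, where $t$ is its layer. This shows that $d_i\ge0$. By (\ref{datasum}) we have $\sum_id_i\le S+2$. Hence (\ref{no}) gives $V(d)\ge V^*+2$.

Let $I$ be a tuple of $e$ violated by $d$, and let $F$ be a good set of type $F_e$. By (\ref{close}), the $X$-total of $F\cup I$ is at least $C+|e|-\sum_{i\in I}d_i>C$. The events that exactly the nodes of $F\cup I$ fail are disjoint, and each loses the file. Our choice of $g$ ensures $\sum_iq_i\le\omega$. So (\ref{key}) gives
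\[
P_e\ge(1-\omega)^2g^{C+1}V(d)>g^{C+1}(V^*+1),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\epsilon=g^{C+1}/16$ and $\tau=\lceil16V^*+5\rceil\epsilon$. Round each $q_i$ up to a multiple of $\epsilon/n$, and let $p_i=1-q_i$. By a coupling of the node failures, rounding changes every loss probability by at most $\epsilon$. Since $C$ is bounded and $1/g$ is a fixed power of $N$, claims 1 and 2 hold, and the construction takes polynomial time.

If $\alpha(G)\ge k$, Lemma~\ref{complete} gives $P^*(\mathbf p,T)\le(16V^*+5)\epsilon\le\tau$.

If $\alpha(G)<k$, note that the total $B-1$ corresponds to the budget
\[
\frac{B-1}{B-1-C}\ \ge\ T+B^{-2}\ \ge\ T+\epsilon .
\]
Lemma~\ref{sound} then gives $P^*(\mathbf p,T+\epsilon)\ge(16V^*+15)\epsilon\ge\tau+4\epsilon$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{NCD}
V.~Ntranos, G.~Caire, and A.~G. Dimakis.
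\newblock Allocations for heterogenous distributed storage.
\newblock arXiv:1202.1596, 2012.

\bibitem{Jain}
S.~Jain, M.~Demmer, R.~Patra, and K.~Fall.
\newblock Using redundancy to cope with failures in a delay tolerant network.
\newblock In {\em Proc. ACM SIGCOMM}, 2005.

\bibitem{LDH}
D.~Leong, A.~G. Dimakis, and T.~Ho.
\newblock Distributed storage allocations.
\newblock {\em IEEE Trans. Inform. Theory}, 58(7), 2012. arXiv:1011.5287.

\bibitem{DDDMS}
C.~Daskalakis, A.~De, I.~Diakonikolas, A.~Moitra, and R.~A. Servedio.
\newblock A polynomial-time approximation scheme for fault-tolerant distributed storage.
\newblock In {\em Proc. SODA}, 2014. arXiv:1307.3621.

\bibitem{De}
A.~De.
\newblock Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack.
\newblock In {\em Proc. SODA}, 2018. arXiv:1712.00918.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
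\newblock On the complexity of $k$-SAT.
\newblock {\em J. Comput. System Sci.}, 62(2):367--375, 2001.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
\newblock Some simplified NP-complete graph problems.
\newblock {\em Theoret. Comput. Sci.}, 1(3):237--267, 1976.

\end{thebibliography}

\end{document}
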